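# A Short Proof of the FedSU Convergence Bound under Corrected and Checked Speculation

Claude

*Autonomous unpublished manuscript*

***Abstract*—FedSU saves communication in federated learning by updating some parameters with predicted gradients. The published proof of its convergence bound takes one iteration per round and tacitly uses two conditions: prediction errors are corrected when speculation ends, and the error test holds in every speculative round. In that setting, for smooth non-convex losses and bounded unbiased gradients, we prove the bound with a chain of two inequalities and reduce its constants from (4, 4, 2) to (2, 1, 1). This proof is a stripped-down error-feedback argument, not a new technique. For error thresholds up to the default value 1, a single use of the mean value theorem suffices. Two examples, which use a permissive linearity threshold, show that the bound can fail if either condition is dropped.**

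## I. Introduction

In Federated Learning (FL), clients train a shared model by repeatedly exchanging updates with a server, and this exchange often dominates the training time. FedSU, proposed by Yu et al. [1], reduces the traffic by extrapolating the parameters that appear to move linearly. Its main theorem bounds the average squared gradient norm along the run.

The published proof is longer than it needs to be. It obtains a term containing the gradient at the real model, discards that term, and spends several further estimates recovering it. It also relies on two properties of the run that the theorem does not list.

In this paper we state those properties, called *correction* and *checking*, and give a short proof under them. We keep the other assumptions of the published proof: a smooth loss, bounded unbiased gradients, and one iteration per round. The result covers all positive learning rates and all error thresholds (Theorem 1). For thresholds up to 1, which include the default of [1], we give a still more elementary proof that uses smoothness only once (Theorem 2).

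The two conditions cannot simply be removed. Without either of them, the published bound fails for a linearity threshold that the published theorem allows (Sec. V).

For general thresholds, our gain over the published proof is large, but our gain over the simplest error-feedback analyses [5]–[7] is modest. We keep their central estimate and remove steps around it.

## II. Background

### A. FedSU Basics

We minimize a loss $F$ with minimizer $\mathbf{x}^*$, starting from $\mathbf{x}_1=\mathbf{x}_0$. Write $\Delta=F(\mathbf{x}_0)-F(\mathbf{x}^*)$. Round $k=1,\dots,T$ has a deterministic learning rate $\eta_k>0$, and $\mathbf{g}_k$ is the aggregated stochastic gradient at the current model $\mathbf{x}_k$. As in the proof in [1], a round consists of one iteration.

In each round, parameter $j$ is in one of two modes, chosen from the preceding history:

- A *regular* parameter moves by $-\eta_k g_k^j$. All parameters are regular in round 1.
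- A *speculative* parameter moves by $-\eta_k g_s^j$, where $s$ is its latest regular round.

The prediction error accumulated before round $k$ is

$$e_k^j=\sum_{r=s+1}^{k-1}\eta_r\,(g_r^j-g_s^j).$$

Speculation starts when a linearity score $\mathcal{R}\in[0,1]$ falls below a threshold $T_{\mathcal R}$. It stops when a test finds that the error has reached $T_{\mathcal S}$ times the size of the predicted step. The interval between tests grows by one round after each passed test.

Theorem 1 of [1] asserts the following for a $\beta$-smooth loss and gradients bounded by $\sigma$. Here and below, unmarked sums run over $k=1,\dots,T$.

$$\frac{\sum\eta_k\,\mathbb{E}\|\nabla F(\mathbf{x}_k)\|^2}{\sum\eta_k}\le\frac{4\Delta+4\sigma^2\beta^2T_{\mathcal S}^2\sum\eta_k^3+2\sigma^2\beta\sum\eta_k^2}{\sum\eta_k}.\tag{1}$$

### B. Prior Arts and Their Limitations

Comparing a run with a *virtual sequence* that receives every gradient is the perturbed-iterate method of Mania et al. [2]. It was applied to sparsified SGD in [3], [4], and we use it as well.

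The closest arguments come from the *error-feedback* literature. Karimireddy et al. [5] treat non-convex losses with bounded second moments and a constant learning rate. They use a separate lemma on the residual, and Young's inequality with a free parameter. Stich and Karimireddy [6] isolate the one-step estimate, of which our Eq. 5 is the bounded-gradient form. Sahu et al. [7] observe that a hard threshold bounds the residual by design, and we use the same observation. Nadiradze et al. [8] study such residual bounds under the name *elastic consistency*.

These works concern other algorithms or abstract models. The non-convex theorems in [6]–[8] allow more general noise than we do, but they restrict the learning rate, whereas Eq. 1 does not.

**Objective.** We seek a direct proof of Eq. 1 for arbitrary learning rates, with no residual lemma and no parameter to tune.

## III. Motivation

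### A. Conditions behind the Published Proof

Eq. 6 of [1] gives regular parameters no gap from the virtual sequence and omits the errors of finished speculations. Eq. 7 of [1] applies the error test, weighted by the learning rates, in every round. Written as rules for the run, these steps require the following.

**Condition 1. (Correction)** *When parameter $j$ returns to regular mode in round $k$, the error $e_k^j$ is subtracted from it before that round. The symbol $\mathbf{x}_k$ denotes the corrected model.*

**Condition 2. (Checking)** *Parameter $j$ is speculative in round $k$ only if $|e_k^j|\le T_{\mathcal S}\,\eta_k|g_s^j|$.*

The pseudo-code of [1] enforces neither condition. We examine the consequences in Sec. V.

### B. Insight

We want to bound $\|\mathbf{u}\|^2$, where $\mathbf{u}$ is the gradient at the real model. Let $\mathbf{v}$ be the gradient at the virtual model. The error test controls $\|\mathbf{u}-\mathbf{v}\|$, and the expected decrease of the virtual loss controls $\langle\mathbf{v},\mathbf{u}\rangle$. These two quantities suffice, because

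$$\|\mathbf{u}\|^2\le\|\mathbf{u}\|^2+\|\mathbf{v}\|^2=\|\mathbf{u}-\mathbf{v}\|^2+2\langle\mathbf{v},\mathbf{u}\rangle.\tag{2}$$

This identity also appears in [1], where $\|\mathbf{u}\|^2$ is the term dropped. Dropping $\|\mathbf{v}\|^2$ instead removes the need for Eqs. 8–11 of that paper.

## IV. Solution

### A. Convergence Analysis

We use the assumptions of [1] without convexity. We include unbiasedness, which the published proof also uses.

**Assumption 1. (Smoothness)** *For all $\mathbf{x},\mathbf{y}$, we have $\|\nabla F(\mathbf{x})-\nabla F(\mathbf{y})\|\le\beta\|\mathbf{x}-\mathbf{y}\|$.*

**Assumption 2. (Bounded Unbiased Gradient)** *Given the preceding history, $\mathbf{g}_k$ has mean $\nabla F(\mathbf{x}_k)$. Moreover, $|g_k^j|\le\sigma^j$, where $\sum_j(\sigma^j)^2=\sigma^2$.*

Integrating Assumption 1 along a segment gives the usual *descent inequality* [9, Lemma 1.2.3]:

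$$\eta\langle\nabla F(\mathbf{y}),\mathbf{g}\rangle\le F(\mathbf{y})-F(\mathbf{y}-\eta\mathbf{g})+\tfrac{\beta}{2}\eta^2\|\mathbf{g}\|^2.$$

The iterates are bounded over any finite horizon, so all expectations below are finite.

**Theorem 1. (Convergence Property)** *Under Assumptions 1–2 and Conditions 1–2, for any $T_{\mathcal S}\ge0$, any positive learning rates and any linearity diagnosis,*

$$\sum\eta_k\,\mathbb{E}\|\nabla F(\mathbf{x}_k)\|^2\le2\Delta+\sigma^2\beta^2T_{\mathcal S}^2\sum\eta_k^3+\sigma^2\beta\sum\eta_k^2.\tag{3}$$

*In particular, Eq. 1 holds.*

*Proof.* Let $\tilde{\mathbf{x}}_1=\mathbf{x}_0$ and $\tilde{\mathbf{x}}_{k+1}=\tilde{\mathbf{x}}_k-\eta_k\mathbf{g}_k$. A regular round leaves $x^j-\tilde x^j$ unchanged, a speculative round $r$ adds $\eta_r(g_r^j-g_s^j)$ to it, and a correction resets it to 0. Hence $x_k^j-\tilde x_k^j$ equals $0$ for a regular parameter and $e_k^j$ for a speculative one. By Condition 2 and Assumption 2,

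$$\|\mathbf{x}_k-\tilde{\mathbf{x}}_k\|\le T_{\mathcal S}\,\sigma\,\eta_k.\tag{4}$$

Apply Eq. 2 with $\mathbf{u}=\nabla F(\mathbf{x}_k)$ and $\mathbf{v}=\nabla F(\tilde{\mathbf{x}}_k)$. The preceding history determines $\mathbf{v}$, so we may replace $\mathbf{u}$ by $\mathbf{g}_k$ in the expected inner product:

$$\begin{aligned}\eta_k\mathbb{E}\|\nabla F(\mathbf{x}_k)\|^2&\le\eta_k\mathbb{E}\|\nabla F(\mathbf{x}_k)-\nabla F(\tilde{\mathbf{x}}_k)\|^2+2\eta_k\mathbb{E}\langle\nabla F(\tilde{\mathbf{x}}_k),\mathbf{g}_k\rangle\\&\le\sigma^2\beta^2T_{\mathcal S}^2\eta_k^3+2\,\mathbb{E}[F(\tilde{\mathbf{x}}_k)-F(\tilde{\mathbf{x}}_{k+1})]+\sigma^2\beta\eta_k^2.\end{aligned}\tag{5}$$

The second line uses Assumption 1 and Eq. 4 on the first term, and the descent inequality on the second. Sum over $k$ and use $F(\tilde{\mathbf{x}}_{T+1})\ge F(\mathbf{x}^*)$. □

Choosing $\eta_k=1/\sqrt T$ makes the left side of Eq. 1 of order $O(1/\sqrt T)$.

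**Round numbering.** The sums in Eq. 1 start at 1 while $\Delta$ refers to $\mathbf{x}_0$, which is why we set $\mathbf{x}_1=\mathbf{x}_0$. Suppose instead that a regular round 0 comes first. Its gap is zero, so summing Eq. 5 from $k=0$ adds only $\sigma^2\beta\eta_0^2$ to the right side of Eq. 3. Eq. 1 then follows whenever $\eta_0^2\le\sum\eta_k^2$, for example with a constant rate. Some restriction on $\eta_0$ is needed under that numbering: start at $\mathbf{x}^*$ with noisy gradients, take $T=1$, and let $\eta_1\to0$.

### B. A One-Step Proof for the Default Threshold

For $T_{\mathcal S}\le1$, we need neither Eq. 2 nor the descent inequality. A routine first-order estimate is enough.

**Theorem 2. (First-Order Bound)** *Under the hypotheses of Theorem 1,*

$$\sum\eta_k\,\mathbb{E}\|\nabla F(\mathbf{x}_k)\|^2\le\Delta+(1+T_{\mathcal S})\,\sigma^2\beta\sum\eta_k^2.$$

*This implies Eq. 1 when $T_{\mathcal S}\le1$.*

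*Proof.* By the mean value theorem, $F(\tilde{\mathbf{x}}_k)-F(\tilde{\mathbf{x}}_{k+1})=\eta_k\langle\nabla F(\mathbf{z}),\mathbf{g}_k\rangle$ for some $\mathbf{z}$ between $\tilde{\mathbf{x}}_k$ and $\tilde{\mathbf{x}}_{k+1}$. By Eq. 4, $\|\mathbf{z}-\mathbf{x}_k\|\le(1+T_{\mathcal S})\sigma\eta_k$. So, on every run,

$$\eta_k\langle\nabla F(\mathbf{x}_k),\mathbf{g}_k\rangle\le F(\tilde{\mathbf{x}}_k)-F(\tilde{\mathbf{x}}_{k+1})+(1+T_{\mathcal S})\sigma^2\beta\eta_k^2.$$

Take expectations and sum over $k$. □

## V. Ablation Study

The proofs above are complete. This section shows that Eq. 1 can fail when either condition is removed.

Both examples have one client, one parameter, a constant learning rate and $T_{\mathcal S}=1$. The diagnosis starts speculation after every regular round, as it does for $T_{\mathcal R}>1$ (reading $0/0$ as $0$). The theorem of [1] does not restrict $T_{\mathcal R}$. Its experiments use small values, and our examples make no claim about them. By the *growing schedule* we mean testing after successive windows of $1,2,3,\dots$ speculative rounds.

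### A. Removing Correction

**Proposition 1.** *With this diagnosis and no correction, Eq. 1 fails for some convex loss and gradients satisfying Assumptions 1–2. It fails both with a test after every round and with the growing schedule.*

The skewed two-point noise below follows the idea of [5, Counterexample 1].

*Proof.* Let $F'(x)=\max\{-1,\min\{1,x\}\}$ and $x_0=1$. Let $g_k=F'(x_k)+\xi_k$, where the independent noises $\xi_k$ equal $-2$ with probability $0.9$ and $18$ with probability $0.1$. The assumptions hold with $\beta=1$ and $\sigma=19$.

First consider the run with $F'$ replaced by the constant 1, so that $g_k\in\{-1,19\}$. It splits into i.i.d. cycles. Each has one regular round, with gradient $p$, followed by $L$ speculative rounds.

Let $\tau$ count the speculative rounds up to and including the first whose gradient differs from $p$. The error is zero before that round. From then on its size is at least $20\eta>\eta|p|$, so the next test fails. The window containing that round has length at most $\tau$, and thus $\tau\le L\le2\tau-1$ under either schedule.

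A cycle moves the parameter monotonically by $\eta Z$, where $Z=-p(1+L)$. The mean of $\tau$ is $10$ when $p=-1$ and $10/9$ when $p=19$. Hence $Z$ is integrable, and

$$\mathbb{E}Z\ge0.9\cdot11-0.1\cdot19\cdot\tfrac{20}{9}>0.$$

By the strong law of large numbers, the partial sums of the $Z$'s tend to $+\infty$. Some fixed index is therefore a minimizer of these sums with positive probability. Restarting at that index shows that all partial sums are nonnegative with some probability $q>0$, which does not depend on $\eta$.

On this event the parameter stays in $[1,\infty)$, so the run coincides with the run on $F$. The left side of Eq. 1 is thus at least $q$ for all $T$ and $\eta$. With $\eta=1/\sqrt T$, the right side tends to 0. □

### B. Removing Checking

**Proposition 2.** *With this diagnosis, Condition 1 and the growing schedule, Eq. 1 fails for some non-convex loss with exact gradients satisfying Assumptions 1–2.*

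*Proof.* Take $\eta=1$, $\beta=1/20$, $c=\beta/(2\pi)$ and a large integer $M$. Set $t_1=2$ and $t_{m+1}=t_m+m$, and define

$$F'(x)=\begin{cases}-1,&x\le t_1,\\-1+cm\sin\dfrac{2\pi(x-t_m)}{m},&t_m\le x\le t_{m+1},\ 1\le m\le M,\\\min\{0,\,-1+\beta(x-t_{M+1})\},&x\ge t_{M+1}.\end{cases}$$

Then $F'$ is $\beta$-Lipschitz and bounded by $\sigma=1+cM$. Let $x_0=1$ and $T=t_{M+1}-1=1+M(M+1)/2$. The integral of each sine term from $t_m$ is nonnegative and vanishes at $t_{m+1}$. So $F$ attains its minimum, and $\Delta=T+1/(2\beta)$.

The predicted gradient is $-1$, so $x_k=k$ as long as speculation continues. The errors in window $m$ are $cm\sin(2\pi i/m)$ for $0\le i<m$, and they sum to zero. Every test therefore passes, and no correction occurs. Consequently,

$$\frac1T\sum F'(x_k)^2=1+\frac{c^2}{2T}\sum_{m=3}^Mm^3=(0.25+o(1))\,c^2M^2.$$

The right side of Eq. 1 is $4\Delta/T+(4\beta^2+2\beta)\sigma^2=(0.11+o(1))\,c^2M^2$, which is smaller for large $M$. □

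**What remains under the growing schedule.** Keep Assumptions 1–2 and Condition 1, and use a constant rate $\eta$. In window $m$, at most $m-1\le\sqrt{2T}$ rounds have elapsed since the last passed test. Each adds at most $2\eta\sigma^j$ to $|e^j|$. Eq. 4, and hence Eq. 3, thus holds with $T_{\mathcal S}+2\sqrt{2T}$ in place of $T_{\mathcal S}$. Taking $\eta=T^{-2/3}$ gives the rate $O(T^{-1/3})$.

## VI. Conclusion

Under the correction and checking conditions that its published proof uses, the FedSU bound follows from two inequalities and a telescoping sum, with smaller constants. For thresholds up to the default, the mean value theorem gives it in one step. Neither condition can be dropped from the general statement. Like the published proof, ours covers one iteration per round, and we make no claim for multiple local iterations.
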